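# Convolutional Deep Sets at the Optimal Sampling Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convolutional deep set theorem factors every continuous translation-equivariant function on data sets through a functional encoding. It needs $K+1$ channels if an input can occur $K$ times, it bounds the size of the data sets, and it does not cover the grid on which the encoding is stored. We prove representation theorems that include the grid and allow data sets of every size, and we find how many real numbers per data point the grid must hold. For scalar outputs on the line, the answer is two, whatever the multiplicities, and one explicit band-limited channel suffices. For scalar outputs at separated inputs in the plane, the answer is four, although a data point has only three coordinates. For separated inputs on the line and in the plane, we find the exact answer for every output dimension. For $d$-dimensional inputs and $m$-dimensional outputs, it always lies between $d+m$ and $2(d+m)$.

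**Outline.** Section 1 recalls the theorem to be improved. Section 2 defines lossless encoders and their rate. Section 3 treats the line, and Section 4 determines the optimal rates. The longer proofs are in Appendix A.

**Attributions and relationship to prior work.** The starting point is Theorem 4.8 of Bruinsma (2022), first published by Gordon et al. (2020). Young (2026) proves injectivity of the continuous encoding for distinct inputs. Mohseni et al. (2026) point out that coarse grids lose information while fine grids are costly, and they move to the frequency domain instead. For ordinary deep sets, power sums were used by Zaheer et al. (2017), dimension lower bounds by Wagstaff et al. (2019), and generic projections by Dym and Gortler (2022) and Amir et al. (2023).

Counting samples per degree of freedom comes from the theory of signals with finite rate of innovation (Vetterli et al., 2002). There, Gedalyahu et al. (2011) reach the minimal rate for infinite pulse streams on the line, using many channels and treating windows separately. Baechler et al. (2017) recover finitely many Lorentzian pulses of unknown width, and our kernel uses this pulse shape. Relating spectral gaps to densities is a classical theme (Eremenko and Novikov, 2004), and canonical products are used to study unit masses by Olevskii and Ulanovskii (2020). Gutman and Tsukamoto (2020) encode minimal dynamical systems in band-limited signals. Our planar lower bound uses a characteristic class computed by Fuks (1970), which Cohen and Handel (1978) applied to linear interpolation in the plane.

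## 1 Introduction

Let inputs and outputs be real, with outputs in a compact set. Consider a collection of data sets that is closed, is closed under translations, has bounded size, and repeats no input more than $K$ times. Theorem 4.8 of Bruinsma (2022) states that a function $\pi$ on this collection is continuous and translation equivariant (TE) exactly when

$$
\pi=\mathsf{dec}\circ\mathsf{enc},\qquad \mathsf{enc}(D)=\sum_{(x,y)\in D}(1,y,\dots,y^K)\,k(\,\cdot-x), \tag{1}
$$

for a continuous TE decoder. Here $k$ is a suitable positive-definite kernel, usually a Gaussian.

An implementation keeps only the values of $\mathsf{enc}(D)$ on a grid. The thesis treats this step as an approximation (Procedure 5.5) and names its cost as the main limitation of the method. We ask when the step can be exact, uniformly in the size of the data set, and at what minimal cost.

One change to (1) is needed. If the summand is $\phi(y)k(\,\cdot-x)$ with $\phi$ continuous and $\mathbb R^c$-valued, then invariance of domain shows that $c+1$ outputs at a common input cannot be recovered. We therefore let the shape of the bump depend on $y$.

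## 2 Functions on Data Sets of Bounded Density

Let $\mathcal X=\mathbb R^d$ and $\mathcal Y=[1,2]^m$. Any other output space in $\mathbb R^m$ can be embedded in $\mathcal Y$ coordinatewise, and our positive results pass to subsets. A *data set* is a multiset in $\mathcal X\times\mathcal Y$ with finitely many points over each bounded set of inputs. The translation $\mathsf T_\tau$ adds $\tau$ to all inputs, and it acts on functions by $\mathsf T_\tau f=f(\,\cdot-\tau)$. A *translation space* is a topological space on which translations act.

We use two topologies.

- In the *matching topology* on finite data sets, which is the one in the thesis, $D_j\to D$ if the sizes eventually agree and the points converge after reordering.
- In the *local topology*, $D_j\to D$ if $\sum_{D_j}f\to\sum_Df$ for every continuous, compactly supported $f$. Here finite data sets can converge to infinite ones.

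**Definition 2.1** (Bounded density). *For $\rho>0$ and $b\ge0$, let $\mathcal D_{\rho,b}$ consist of the data sets with at most $\rho(\ell+b)^d$ points over every closed cube of side $\ell\geq0$. Let $\mathcal D_{\rho,b,\delta}$ consist of those members whose inputs are at least $\delta>0$ apart. Both carry the local topology.*

The parameter $\rho$ limits the long-run density, and $b$ allows clusters. For any $\rho$, a collection of bounded size lies in $\mathcal D_{\rho,b}$ once $b$ is large. Both spaces are metrisable and compact: a diagonal argument gives convergent subsequences, and the constraints pass to limits.

**Definition 2.2** (Lossless encoder; rate). *An* encoder *with $c$ channels and spacing $\Delta$ is a map*

$$
\mathsf{enc}(D)=\sum_{(x,y)\in D}\psi(\,\cdot-x,y),
$$

*where $\psi\colon\mathcal X\times\mathcal Y\to\mathbb R^c$ is continuous and $\sup_y|\psi(t,y)|=O(|t|^{-d-1})$. Its* discretisation *is the restriction of $\mathsf{enc}(D)$ to $\Delta\mathbb Z^d$, and its* rate *is $c/\Delta^d$. It is* lossless *on $\mathcal C\subseteq\mathcal D_{\rho,b}$ if the discretisation is a homeomorphism from $\mathcal C$ onto its image, with the product topology.*

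Every encoder is TE. It is also continuous on $\mathcal D_{\rho,b}$, because the tails of the sum are uniformly small. On a compact $\mathcal C$, an injective discretisation is therefore lossless. Losslessness is exactly what a representation theorem on a grid requires.

**Proposition 2.3** (Representation on a grid). *Let $\mathcal C\subseteq\mathcal D_{\rho,b}$ be closed under translations. An encoder is lossless on $\mathcal C$ if and only if the following holds for every translation space $Z$. The continuous TE maps $\pi\colon\mathcal C\to Z$ are precisely the maps $\mathsf{dec}\circ\mathsf{enc}$ where $\mathsf{dec}\colon\mathsf{enc}(\mathcal C)\to Z$ is TE and $\mathsf{dec}(f)$ is a continuous function of the grid values of $f$.*

*Proof.* If the encoder is lossless, take $\mathsf{dec}=\pi\circ\mathsf{enc}^{-1}$. Every composition of the stated form is continuous and TE. For the converse, let $\pi$ be the identity on $\mathcal C$. □

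**Corollary 2.4** (Universality at a fixed resolution). *Suppose in addition that $\mathcal C$ is compact and the encoder is lossless. Let $\pi\colon\mathcal C\to C(\mathcal X,\mathbb R^p)$ be TE and continuous for locally uniform convergence. For every $\varepsilon>0$, there are a finite $W\subseteq\Delta\mathbb Z^d$ and a multi-layer perceptron such that*

$$
\big|\pi(D)(u+s)-\mathrm{MLP}\big((\mathsf{enc}(D)(u+v))_{v\in W},s\big)\big|<\varepsilon
$$

*for all $D\in\mathcal C$, $u\in\Delta\mathbb Z^d$, and $s\in[0,\Delta]^d$.*

*Proof.* By equivariance, take $u=0$. The grid values and the coordinates of $s$ separate the points of the compact space $\mathcal C\times[0,\Delta]^d$. By Stone–Weierstrass, $\pi(D)(s)$ is uniformly close to a polynomial in finitely many of them. Perceptrons approximate this polynomial uniformly on compact sets (Cybenko, 1989). □

Thus one convolutional network with a finite receptive field serves data sets of all sizes, and the grid need not be refined as $\varepsilon\to0$.

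## 3 Band-Limited Convolutional Deep Sets

In this section $d=m=1$, as in (1). Fix any $\Delta>0$ and put $\Omega=\pi/\Delta$. Define the Fejér and Poisson kernels

$$
k(t)=\frac{1-\cos\Omega t}{\pi\Omega t^2},\qquad p_y(t)=\frac{y}{\pi(t^2+y^2)}.
$$

With $\hat f(\omega)=\int f(t)e^{-i\omega t}\,\mathrm dt$, their transforms are $(1-|\omega|/\Omega)_+$ and $e^{-|\omega|y}$. Our encoder has the single channel

$$
\psi(t,y)=(k*p_y)(t)=\frac1\pi\operatorname{Re}\left[\frac1s-\frac{1-e^{-\Omega s}}{\Omega s^2}\right],\qquad s=y-it. \tag{2}
$$

This kernel is positive and $O(t^{-2})$.

Let $\mathbb H$ be the space of real $L^2$ functions with spectrum in $[-\Omega,\Omega]$. It is the reproducing kernel Hilbert space of the sinc kernel. By the sampling theorem, $f\mapsto(\sqrt\Delta f(n\Delta))_{n}$ is an isometry of $\mathbb H$ onto $\ell^2(\mathbb Z)$.

Write $n_D(r)$ for the number of points of $D$ with $|x|\le r$. The *upper density* of $D$ is $\limsup_{r\to\infty}n_D(r)/(2r)$.

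**Theorem 3.1** (Band-limited convolutional deep set). *Let $\mathsf{enc}$ be given by (2).*

1. *Let $\mathcal D'$ be any collection of finite data sets that is closed under translations, with the matching topology, and let $Z$ be a translation space. Then $\pi\colon\mathcal D'\to Z$ is continuous and TE if and only if $\pi=\mathsf{dec}\circ\mathsf{enc}$ with $\mathsf{dec}$ continuous and TE on $\mathsf{enc}(\mathcal D')\subseteq\mathbb H\cong\ell^2(\mathbb Z)$.*

2. *Let $D$ have upper density less than $1/(2\Delta)$, and let $D'$ have finite upper density. If their encodings agree on $\Delta\mathbb Z$, then $D=D'$.*

3. *If $1/\Delta>2\rho$, then $\mathsf{enc}$ is lossless on $\mathcal D_{\rho,b}$ for every $b$. If $1/\Delta\le2\rho$ and $b\ge1/\rho$, then no one-channel encoder with spacing $\Delta$ is lossless on $\mathcal D_{\rho,b}$.*

*Proof.* We regard a data point as the complex number $x+iy$, and a data set as the zeros of an entire function. Equal discretisations force two such functions to be exponentially close in the lower half-plane. Jensen's formula then shows that they coincide. See Appendix A.1. □

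Part (1) has the conclusion of Theorem 4.8 with one channel and no assumption on size, multiplicity, or closedness. The discretised encoding is an isometric copy of the functional one. Translations by arbitrary real amounts therefore act linearly on the stored values, without aliasing.

Parts (2) and (3) describe what happens as the size grows. They need no separation of the inputs, and the same kernel works for every $b$. For instance, part (2) applies almost surely to Poisson inputs of intensity below $1/(2\Delta)$, with arbitrary outputs.

For comparison, take (1) with a Gaussian kernel. The data sets with inputs $\pm\Delta/2+2\Delta\mathbb Z$ and a constant output are mirror images about every grid point, so their discretisations agree. On a class containing all data sets with inputs at least $1/\rho$ apart, (1) thus needs a rate above $2(K+1)\rho$. Any rate above $2\rho$ suffices for (2).

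## 4 Optimal Rates

Let $R(d,m)$ be the infimum of all $R$ with the following property: for every $\rho$ and $b$, some encoder of rate at most $R\rho$ is lossless on $\mathcal D_{\rho,b}$. Define $R_{\mathrm{sep}}(d,m)$ in the same way using $\mathcal D_{\rho,b,\delta}$, for every $\rho$, $b$, and $\delta$. These quantities count stored real numbers per data point.

**Theorem 4.1** (Optimal rates).

1. *$R(1,1)=2$.*
2. *$R_{\mathrm{sep}}(1,m)=m+1$.*
3. *$R_{\mathrm{sep}}(2,m)=m+2$ if $m$ is even, and $R_{\mathrm{sep}}(2,m)=m+3$ if $m$ is odd.*
4. *For all $d$ and $m$, $\;d+m\le R_{\mathrm{sep}}(d,m)\le R(d,m)\le2(d+m)$.*

*Proof.* The upper bounds are Theorem 3.1 and Proposition 4.2. The lower bounds are Theorem 4.3. □

**Proposition 4.2** (Window encoders). *Fix $\rho$ and $b$. As $\Delta\to\infty$, there are encoders with compactly supported $\psi$ as follows.*

1. *For $d\in\{1,2\}$, the rate is $d(1+\lceil m/d\rceil)\rho+o(1)$, and the discretisation is injective on the members of $\mathcal D_{\rho,b}$ with distinct inputs.*
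2. *For every $d$, the rate is $2(d+m)\rho+o(1)$, and the discretisation is injective on $\mathcal D_{\rho,b}$.*

*Proof.* See Appendix A.2. □

The lower bound holds for all continuous encodings, whether or not they are sums over the data points.

**Theorem 4.3** (Lower bound). *Let $R<d+m$. Alternatively, let $d=2$, let $m$ be odd, and let $R<m+3$. For every $\rho$, there are $b,\delta,\varepsilon>0$ with the following property. Suppose that $c/\Delta^d\le R\rho$ and that*

$$
E\colon\mathcal D_{\rho,b,\delta}\to(\mathbb R^c)^{\Delta\mathbb Z^d}
$$

*is continuous and commutes with grid translations. Then $E$ is not injective. Moreover, there are finite data sets $D_N^\pm\in\mathcal D_{\rho,b,\delta}$ such that*

$$
\sup_u|E(D_N^+)_u-E(D_N^-)_u|\to0,
$$

*while $D_N^+$ has a point at distance at least $2\varepsilon$ from every point of $D_N^-$.*

*Proof.* See Appendix A.2. □

The extra number in the plane has a topological cause. Two inputs can trade places by circling each other. If $m$ is odd, this loop reverses the orientation of the space of data sets, which therefore cannot embed in a Euclidean space of its own dimension. Nesting such loops gives almost one independent obstruction per data point.

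The last assertion of Theorem 4.3 shows that the thresholds matter even if only finite data sets are used. Below them, the sensitivity of the decoder cannot be controlled uniformly in the size of the data set.

## 5 Conclusion

We have replaced the approximate discretisation of convolutional deep sets by an exact one, and we have determined its cost in the cases of Theorem 4.1(1)–(3). Table 1 compares the results on the line.

*Table 1: Representation theorems for scalar inputs and outputs.*

| | Theorem 4.8 of Bruinsma (2022) | Theorem 3.1 |
|---|---|---|
| Channels | $K+1$ | One |
| Multiplicity | At most $K$ | Arbitrary |
| Size | Bounded | Arbitrary; infinite if the density is below $1/(2\Delta)$ |
| Discretisation | Not covered | Lossless and free of aliasing |
| Numbers per data point | More than $2(K+1)$ with a Gaussian | Any number above $2$, which is optimal |

There are three limitations. First, for $d\ge3$, and for repeated inputs with $d+m\ge3$, we determine the optimal rate only within a factor of two. Second, unlike (2), the window encoders depend on $b$, use many channels, and are not band-limited. Third, compactness makes the inverse of a lossless discretisation uniformly continuous on $\mathcal D_{\rho,b}$ or $\mathcal D_{\rho,b,\delta}$, but we give no explicit modulus of continuity.

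## A Proofs

### A.1 Proofs for Section 3

Identify $(x,y)$ with $z=x+iy$, so that $1\le\operatorname{Im}z\le2$. Put $\eta(t)=1/(1+t^2)$. We use the elementary bounds

$$
\eta*\eta\le C\eta,\qquad \eta(t-\tau)\le2(1+t^2)\eta(\tau).
$$

If $D$ has finite upper density, then $\sum_D\eta(x)<\infty$, and the sum of $x^{-2}$ over points with $|x|>r$ is $O(1/r)$.

**Lemma A.1** (Vanishing samples give decay). *Let $g$ be real with $\int|g|\eta<\infty$, and suppose that $k*g$ vanishes on $\Delta\mathbb Z$. For every $0<\alpha<\Omega$, there is a constant $C$ such that*

$$
|(g*p_v)(t)|\le C(1+t^2)e^{-\alpha v}\qquad(t\in\mathbb R,\ v\ge\tfrac12).
$$

*Proof.* Choose $\beta\in(\alpha,\Omega)$ and an even $\zeta\in C_c^\infty(-\Omega,\Omega)$ equal to one on $[-\beta,\beta]$. Split $p_v=a_v+e_v$, where $\hat a_v(\omega)=\zeta(\omega)e^{-|\omega|v}$.

Fix $t$ and $v$. The function $\hat a_v(\omega)e^{-i\omega t}/\hat k(\omega)$ is continuous and piecewise smooth, and it vanishes near $\pm\Omega$. On $[-\Omega,\Omega]$ it therefore equals a Fourier series $\sum_nc_ne^{-i\omega n\Delta}$ with $c_n=O(n^{-2})$. Multiplying by $\hat k$ and inverting gives

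$$
a_v(\tau-t)=\sum_nc_nk(\tau-n\Delta).
$$

The sum of the absolute values of the terms is $O(\eta(\tau))$. Since $a_v$ and $k$ are even, Fubini's theorem gives

$$
(g*a_v)(t)=\sum_nc_n(k*g)(n\Delta)=0.
$$

The function $\hat e_v$ is smooth and supported in $|\omega|\ge\beta$. For $v\ge\frac12$,

$$
\|\hat e_v\|_1+\|\hat e_v''\|_1\le C(1+v)^2e^{-\beta v}\le C'e^{-\alpha v}.
$$

Hence $|e_v|\le C''e^{-\alpha v}\eta$, and convolving with $|g|$ proves the claim. □

For $D$ of finite upper density, define

$$
P_D(u)=\prod_{z\in D}\left(1-\frac uz\right)e^{u\operatorname{Re}(1/z)}.
$$

The logarithms of the factors are $O(|z|^{-2})$, locally uniformly in $u$. So $P_D$ is entire and its multiset of zeros is $D$.

For $u=t+is$ and $h\ge0$, write $u^h=t-i(|s|+h)$. Comparing factors gives

$$
|P_D(u)|\le|P_D(u^h)|. \tag{3}
$$

Let $M_r$ denote the mean over the circle $|u|=r$.

**Lemma A.2** (Growth of the product). *Let $D$ have upper density $\rho$, and let $h=A\log r$ for a fixed $A>0$. Then $M_r\log|P_D(u^h)|\le2\rho r+o(r)$.*

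*Proof.* For $z=x+iy$, put

$$
\ell_z(u)=\log\frac{|u^h-z|}{|u-x|}=\int_{|s|}^{|s|+h+y}\frac{\tau\,\mathrm d\tau}{(t-x)^2+\tau^2}.
$$

If $|x|\le2r$, then

$$
\ell_z(u)\le\log\left(1+\frac{h+2}{|s|}\right)\le\sqrt{\frac{h+2}{|s|}},
$$

whose mean is $O(\sqrt{h/r})$. There are $O(r)$ such points. If $|x|>2r$, then $\ell_z(u)\le4(h+2)(r+h+2)/x^2$, and these terms sum to $O(h)$. Therefore $\sum_zM_r\ell_z=o(r)$.

Next, $M_r\log|u-x|=\log\max(r,|x|)$ and $M_r\operatorname{Re}u=0$. Taking means term by term, and using $|z|\ge\max(1,|x|)$, we obtain

$$
M_r\log|P_D(u^h)|\le\sum_z\log^+\frac r{|z|}+o(r)\le\int_1^r\frac{n_D(\tau)}\tau\,\mathrm d\tau+o(r)\le2\rho r+o(r).\qquad\square
$$

**Proof of Theorem 3.1(2).** Let $\rho$ be the upper density of $D$, and choose $\alpha$ with $2\pi\rho<\alpha<\Omega$. Put $P=P_D$, $Q=P_{D'}$, and

$$
g=\sum_{D}p_y(\,\cdot-x)-\sum_{D'}p_y(\,\cdot-x).
$$

Then $\int|g|\eta<\infty$, and $k*g=\mathsf{enc}(D)-\mathsf{enc}(D')$ vanishes on the grid.

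*Step 1: the products are close in the lower half-plane.* Let $F=P'/P-Q'/Q$. Since $p_y*p_v=p_{y+v}$, termwise differentiation gives

$$
\operatorname{Im}F(t-iv)=\pi(g*p_v)(t)\qquad(v>0).
$$

Apply Lemma A.1 and the gradient estimate for harmonic functions on discs of radius $\frac12$. This yields $|F'(t-iv)|\le C(1+t^2)e^{-\alpha v}$ for $v\ge1$.

Integrating vertically shows that $F(t-iv)$ has a limit $c_0$ as $v\to\infty$, with an error of the same form. Integrating $F'$ horizontally shows that $c_0$ does not depend on $t$. It is real because $\operatorname{Im}F\to0$.

Apply the same two integrations to $\log(P/Q)-c_0u$, whose derivative is $F-c_0$. We obtain a constant $c_1$ and a holomorphic function $\Phi$ on the lower half-plane such that, with $\tilde Q=e^{c_0u+c_1}Q$,

$$
\tilde Q=Pe^{-\Phi},\qquad|\Phi(t-iv)|\le C(1+t^2)e^{-\alpha v}\quad(v\ge1). \tag{4}
$$

Since $c_0$ is real, (3) also holds for $\tilde Q$.

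*Step 2: a bound on circles.* Let $G=P-\tilde Q$, an entire function. Let $r$ be large, $h=(3/\alpha)\log r$, and $u=t+is$ with $|u|=r$. By (4), $|\Phi(u^h)|\le1$. Hence (3) gives

$$
|G(u)|\le|P(u^h)|+|\tilde Q(u^h)|\le4|P(u^h)|.
$$

If $s\le-h$, then also $|\Phi(u)|\le1$, and

$$
|G(u)|=|P(u)|\,|1-e^{-\Phi(u)}|\le Cr^2e^{-\alpha|s|}|P(u^h)|.
$$

Write $s_-=\max(-s,0)$. If $s>-h$, then $e^{-\alpha s_-}\ge r^{-3}$. So on the whole circle,

$$
|G(u)|\le Cr^3e^{-\alpha s_-}|P(u^h)|.
$$

*Step 3: Jensen's formula.* We have $M_rs_-=r/\pi$. By Lemma A.2,

$$
M_r\log|G|\le(2\rho-\alpha/\pi)r+o(r)\to-\infty.
$$

For a nonzero entire function, Jensen's formula shows that this mean is finite and nondecreasing in $r$. Hence $G=0$. So $P$ and $Q$ have the same zeros with the same multiplicities, and $D=D'$. □

**Proof of Theorem 3.1(1).** Finite data sets have upper density zero, so $\mathsf{enc}$ is injective on them by part (2). It is continuous into $\mathbb H$ by dominated convergence on the Fourier side. For the inverse we adapt the argument of Lemma B.2 of Bruinsma (2022).

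Suppose that $\mathsf{enc}(D_j)\to f$ in $\mathbb H$. Since $\psi>0$,

$$
\|\mathsf{enc}(D_j)\|_2^2\ge|D_j|\min_y\|\psi(\,\cdot\,,y)\|_2^2,
$$

so the sizes are bounded. Convergence in $\mathbb H$ implies uniform convergence, and $f$ vanishes at infinity. At each input of $D_j$, the encoding is at least $\min_y\psi(0,y)>0$. So the inputs are bounded too.

Every subsequence of $(D_j)$ thus has a further subsequence converging in the matching topology, and the limit has encoding $f$. By injectivity, $\mathsf{enc}$ is a homeomorphism onto its image. Given $\pi$, take $\mathsf{dec}=\pi\circ\mathsf{enc}^{-1}$. Conversely, a composition of continuous TE maps is continuous and TE. □

**Proof of Theorem 3.1(3).** Members of $\mathcal D_{\rho,b}$ have upper density at most $\rho$. So the first claim follows from part (2) and compactness.

For the second, let $D_x$ have inputs $x+2\Delta\mathbb Z$ and all outputs equal to one. Under the assumptions, $D_x\in\mathcal D_{\rho,b}$. For any one-channel encoder, the continuous function

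$$
f(x)=\mathsf{enc}(D_x)(0)-\mathsf{enc}(D_x)(\Delta)
$$

satisfies $f(x+\Delta)=-f(x)$, so it has a zero $x$. The discretisation of $D_x$ is then a constant sequence. It therefore equals the discretisation of $D_{x+\Delta}\ne D_x$. □

### A.2 Proofs for Section 4

**Proof of Proposition 4.2.** Let $S=[-\Delta/2,\Delta/2]^d$ and $\chi(t)=(1-\operatorname{dist}_\infty(t,S))_+$. Fix a grid point $u$, and describe each input by $t=u-x$. At most

$$
n=\lceil\rho(\Delta+2+b)^d\rceil
$$

data points have $\chi(t)>0$. Covering by unit cubes shows that at most $n'=O(\Delta^{d-1})$ have $0<\chi(t)<1$. It suffices to recover the points with $\chi(t)>0$ from $\mathsf{enc}(D)(u)$, because the grid translates of $S$ cover $\mathcal X$.

(1) Identify $\mathcal X$ with the field $\mathbb F=\mathbb R$ or $\mathbb C$. Pack $y$ into $(w_1,\dots,w_{\lceil m/d\rceil})\in\mathbb F^{\lceil m/d\rceil}$, padding with zero if necessary. Use three groups of $\mathbb F$-valued channels:

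$$
\chi(1-\chi)t^j\ \ (0\le j<2n'),\qquad\chi t^j\ \ (0\le j\le n),\qquad\chi w_lt^j\ \ (0\le j<n,\ l\le\lceil m/d\rceil).
$$

By the Vandermonde determinant, a signed measure with at most $2n'$ atoms is zero if its first $2n'$ moments vanish. So the first group determines the inputs with $0<\chi<1$.

Subtract their contribution from the second group. What remains are the power sums of orders $0,\dots,n$ of the inputs with $\chi=1$. These determine those inputs, by Newton's identities.

All inputs with $\chi>0$ are now known. They are distinct and number at most $n$, so the third group determines their outputs through a Vandermonde system. There are $d(2n'+n+1+n\lceil m/d\rceil)$ real channels. Dividing by $\Delta^d$ gives the rate.

(2) We follow the generic projection argument of Dym and Gortler (2022) and Amir et al. (2023). Let $\mu(D)\in\mathbb R^J$ list the sums $\sum\chi(t)p(t,y)$ over all monomials $p$ of degree less than $2n$. Polynomials of such degree interpolate arbitrary values at $2n$ points. So $\mu(D)$ determines the data points with $\chi>0$, with their multiplicities.

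The nonzero differences $\mu(D)-\mu(D')$ lie in a semi-algebraic set $\Sigma\subseteq\mathbb R^J\setminus\{0\}$ of dimension at most $2n(d+m)$. Put $c=2n(d+m)+1$. For each $\sigma\in\Sigma$, the matrices $A\in\mathbb R^{c\times J}$ with $A\sigma=0$ form a subspace of codimension $c$. The union of these subspaces has dimension at most $cJ-1$. For any $A$ outside this union, $A\mu(D)$ determines $\mu(D)$ and is the value at $u$ of a $c$-channel encoder. □

For the lower bound, we use cohomology with coefficients in $\mathbb Z/2$, and $w(V)$ denotes the total Stiefel–Whitney class. The next two lemmas are classical, and we include their proofs. The facts about characteristic classes that they use can be found in Milnor and Stasheff (1974) and Husemoller (1994).

**Lemma A.3** (Borsuk–Ulam for bundles). *Let $V$ be a real vector bundle of rank $\nu$ over a closed manifold. Suppose that $w(V)^{-1}$ has a nonzero component in degree $j$. If $L<\nu+j$, then every continuous map $f$ from the sphere bundle of $V$ to $\mathbb R^L$ with $f(-v)=-f(v)$ has a zero.*

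*Proof.* Let $e$ be the first Stiefel–Whitney class of the tautological line bundle on the projectivisation of $V$. If $f$ has no zero, it defines a nowhere vanishing section of the sum of $L$ copies of this line bundle. Then $e^L=0$.

By the projective bundle formula, the cohomology of the projectivisation is free over that of the base, with basis $1,e,\dots,e^{\nu-1}$ and relation $\sum_iw_i(V)e^{\nu-i}=0$. By induction, the coefficient of $e^{\nu-1}$ in $e^{\nu-1+j}$ is the degree-$j$ component of $w(V)^{-1}$. So $e^{\nu-1+j}\ne0$, which forces $L\ge\nu+j$. □

We use the manifold of nested circles (see Hung, 1990). Let $q\ge2$ be a power of two, and consider the complete binary tree with $q$ leaves. Assign a unit complex number $\theta_v$ to every non-root vertex, with siblings receiving opposite values. These assignments form a torus $T$ of dimension $q-1$. For a leaf $\sigma$ with ancestor $\sigma_j$ at depth $j$, put

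$$
x_\sigma(\theta)=\sum_{j=1}^{\log_2q}4^{-j}\theta_{\sigma_j}.
$$

These $q$ points are distinct, since the first differing term dominates the later ones. They have modulus at most $\frac13$.

The automorphism group $\Gamma$ of the tree has order $2^{q-1}$ and acts on $T$ by relabelling. It permutes the distinct points $x_\sigma$ through its faithful action on the leaves, so it acts freely on $T$. Let $B=T/\Gamma$, a closed manifold, and let $\xi=(T\times\mathbb R^q)/\Gamma$. A vector in $\xi$ attaches a real number to each point of the unordered configuration.

**Lemma A.4** (Nested circles). *We have $w(\xi)^2=1$ and $w_{q-1}(\xi)\ne0$.*

*Proof.* The map $(a_\sigma)\mapsto(\sum_\sigma a_\sigma x_\sigma^j)_{0\le j<q}$ trivialises $\xi\otimes\mathbb C\cong\xi\oplus\xi$, by the Vandermonde determinant. This proves the first claim.

The constant vectors form a trivial line subbundle of $\xi$. The quotient has rank $q-1$ and a section $(\operatorname{Re}x_\sigma)_\sigma$ modulo constants. Choose one vertex $v$ from each pair of siblings. The section is obtained from the $q-1$ numbers $\operatorname{Re}\theta_v$ by a linear isomorphism, since their coefficient vectors are multiples of the nonconstant Haar vectors.

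So the section vanishes exactly when every $\theta_v=\pm i$, and it does so transversally. These $2^{q-1}$ assignments form one orbit of $\Gamma$. The section thus has exactly one zero on $B$. The mod-two Euler class of the quotient, which is $w_{q-1}(\xi)$, is therefore nonzero. □

**Proof of Theorem 4.3.** If $R<d+m$, put $q=1$ and $\kappa=d+m$. In that case let $B$ be a point, $\xi=\mathbb R$, and let the configuration be the single point $0$. Otherwise $d=2$ and $m$ is odd. Then choose a power of two $q\geq 2$ so large that $\kappa=(m+3)q-1$ exceeds $Rq$, and use $B$ and $\xi$ from above.

In both cases $\kappa>Rq$. Put $a=(q/\rho)^{1/d}$, so that

$$
c/\Delta^d\le R\rho<\kappa/a^d. \tag{5}
$$

*Step 1: a family of data sets.* Divide $[0,Na]^d$ into $N^d$ cubes of side $a$. At the centre of each, place a configuration from $B$, scaled by $a/2$, with all output coordinates equal to $\frac32$. This family is parametrised by $B^{N^d}$. By compactness of $B$, its inputs are at least some $\gamma\in(0,a]$ apart in the maximum norm, where $\gamma$ does not depend on $N$.

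Let $V$ be the product of $N^d$ copies of the bundle $\xi^{\oplus(d+m)}$. A vector $v\in V$ specifies a member of the family together with a displacement of every coordinate of every data point. Take the sphere bundle of $V$ in the maximum norm, and put $\varepsilon=\min(\gamma/4,1/2)$. Let $D(v)$ be the data set displaced by $\varepsilon v$.

Each input stays in its cube, and the inputs remain $\gamma/2$ apart. A cube of side $\ell$ meets at most $(\ell/a+2)^d$ of the cubes. Hence $D(v)\in\mathcal D_{\rho,b,\delta}$ with $b=2a$ and $\delta=\gamma/2$.

Some coordinate of $v$ has modulus one. The corresponding point of $D(v)$ is at distance at least $2\varepsilon$ from its counterpart in $D(-v)$. It is at distance at least $\gamma-2\varepsilon\ge2\varepsilon$ from every other point of $D(-v)$.

*Step 2: a collision on a large window.* We claim that every odd continuous map from the sphere bundle to $\mathbb R^L$ has a zero when $L<\kappa N^d$. For $q=1$, this is Lemma A.3 with $j=0$.

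In the planar case, $m+2$ is odd, so Lemma A.4 gives $w(\xi^{\oplus(m+2)})^{-1}=w(\xi)$. By the Künneth formula, $w(V)^{-1}$ is nonzero in degree $(q-1)N^2$. The rank of $V$ is $(m+2)qN^2$. These two numbers add up to $\kappa N^2$, so Lemma A.3 proves the claim.

Let $W_N$ be the set of grid points in $[-\lambda N,(a+\lambda)N]^d$. By (5), we can fix $\lambda>0$ so small that $c|W_N|<\kappa N^d$ for all large $N$. Apply the claim to

$$
v\mapsto\big(E(D(v))_u-E(D(-v))_u\big)_{u\in W_N}.
$$

This gives finite data sets $D_N^\pm=D(\pm v)$ whose encodings agree on $W_N$.

*Step 3: outside the window.* If $u\notin W_N$, then $\mathsf T_{-u}D_N^\pm$ has no input within distance $\lambda N$ of the origin. By continuity of $E$ at the empty data set,

$$
E(D_N^\pm)_u=E(\mathsf T_{-u}D_N^\pm)_0\to E(\varnothing)_0,
$$

uniformly over such $u$. This proves the assertion about finite data sets.

Finally, translate each pair by a grid vector so that the distinguished point of $D_N^+$ has its input in $[0,\Delta]^d$. By compactness, a subsequence of the pairs converges to some $(D^+,D^-)$. Then $E(D^+)=E(D^-)$, while $D^+$ has a point at distance at least $2\varepsilon$ from all of $D^-$. So $E$ is not injective. □
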